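# How many observations does an extreme geometric quantile need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric quantile contours of level $\alpha$ close to 1 are the level sets of the spatial depth at the small value $1-\alpha$, so estimating them requires control of a relative error. We obtain such control in an arbitrary separable Hilbert space, with constants that do not depend on the dimension. First, for every distribution, a sample size of order $\varepsilon^{-2}(1-\alpha)^{-1}$ suffices to estimate the depth with relative error $\varepsilon$ on all contours up to level $\alpha$ at once. This order is minimax optimal. Second, at arbitrarily extreme levels, the sample depth is uniformly consistent in relative error on a contour if and only if it is so along every sequence of single points. This happens if and only if a Lindeberg condition holds. Third, if the distribution has a finite fourth moment and is not carried by a line, sample geometric quantiles have relative error $O(n^{-1/2})$ uniformly over all levels and directions. The constant depends only on a kurtosis coefficient.

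**AMS Subject Classifications:** 62H05, 62G20, 62G32, 60E15.

**Keywords:** Extreme quantile, geometric quantile, spatial depth, ratio inequality, high dimension.

## 1 Introduction

Let $X$ be a random vector in a real separable Hilbert space $H$ of dimension at least 2, for instance $\mathbb R^d$. Following Chaudhuri (1996), a geometric quantile $q(u)$ of index $u$, $\|u\|<1$, is a minimizer of
$$x\mapsto \mathbb E(\|x-X\|-\|X\|)-\langle u,x\rangle. \tag{1}$$
Write $S(v)=v/\|v\|$, with $S(0)=0$, and let
$$F(x)=\mathbb E\,S(x-X),\qquad D(x)=1-\|F(x)\|$$
be the spatial distribution function and the spatial depth (Koltchinskii, 1997; Vardi and Zhang, 2000). If $X$ has no atom and is not carried by a line, then $q=F^{-1}$, and the iso-quantile contour $\{q(u):\|u\|=\alpha\}$ is the set $\{D=1-\alpha\}$.

Girard and Stupfler (2017) discovered that, under a second moment assumption, these contours are asymptotically determined by the covariance matrix as $\alpha\uparrow1$. They deduced a covariance-based estimator, which in their simulations recovers a contour of level 0.995 from 100 observations. Further population results are due to Girard and Stupfler (2015) under regular variation, and to Paindaveine and Virta (2021) and Singha *et al.* (2026) under weak assumptions. The success of so small a sample raises a general question. How many observations does a contour of level $\alpha$ require, and how does the answer depend on the tail and on the dimension?

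Existing results give partial answers. Singha *et al.* (2023) prove almost sure expansions of extreme sample quantiles in a fixed dimension. For the magnitude, they assume a locally bounded density, a finite variance and $n(1-\alpha)^3\to\infty$. In infinite dimension, Chakraborty and Chaudhuri (2014) prove uniform convergence of the sample version of $F$ on compact sets. Gnettner *et al.* (2026) establish dimension-invariant uniform consistency of the sample versions of $F$ and $D$; see also Carmel *et al.* (2026) for dimension-free sampling bounds for the geometric median. However, even an absolute error of order $n^{-1/2}$ on $D$ is informative at level $\alpha$ only if $n(1-\alpha)^2\to\infty$.

Relative errors are the subject of ratio inequalities, see Wellner (1978) on the real line. Their general versions (Li *et al.*, 2001; Giné and Koltchinskii, 2006) involve a combinatorial dimension or an entropy, which here grows with $d$. Their distribution-free forms also carry a factor $\log(1/(1-\alpha))$.

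In this paper we show that neither cost is present for geometric quantiles. Without any assumption on $X$, contours of level $\alpha$ need no more observations than a univariate quantile of that level, up to a universal constant. We then characterize the situations in which the sample remains informative at even more extreme levels, and we give a uniform rate under a fourth moment assumption. The first two results rest on a geometric fact: two points of low depth suffice to control all the others, in any dimension.

Section 2 contains the statements. Section 3 applies them to examples, and Section 4 contains the proofs.

## 2 Main results

Let $X_1,\dots,X_n$ be independent copies of $X$. We write $P$ for the law of $X$, $P_n$ for the empirical measure, and $Pf=\int f\,dP$. Replacing $P$ by $P_n$ defines $\widehat F_n$, $\widehat D_n$ and $\widehat q_n$, the last being any choice of minimizer in (1).

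The letters $c$ and $C$ denote positive *universal* constants, which may change from line to line. They depend neither on $H$ nor on $P$, and we have not tried to make them numerically useful.

**Theorem 1.** *For every distribution on $H$, every $n\ge1$ and all $t,\varepsilon\in(0,1]$,*
$$\mathbb P\left(\sup_{x\in H}\frac{|\widehat D_n(x)-D(x)|}{\max(D(x),t)}>\varepsilon\right)\le 3\exp(-c\,nt\varepsilon^2).$$

For $t=1$, this is a bound on the absolute error, the quantity studied by Gnettner *et al.* (2026). Our contribution is the dependence on $t$, which is linear and free of logarithms. In terms of the regions $R(\alpha)=\{D\ge1-\alpha\}$ and $\widehat R_n(\alpha)=\{\widehat D_n\ge1-\alpha\}$, it reads as follows.

**Corollary 1.** *Let $\alpha\in[0,1)$ and $\varepsilon,\delta\in(0,1)$. If $n(1-\alpha)\ge C\varepsilon^{-2}\log(3/\delta)$ then, with probability at least $1-\delta$, simultaneously for all $\beta\in[0,\alpha]$,*
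$$\widehat R_n\big(\beta-\varepsilon(1-\beta)\big)\subset R(\beta)\subset \widehat R_n\big(\beta+\varepsilon(1-\beta)\big). \tag{2}$$

Halfspace depth has no such property: when $n\le d$, its sample version vanishes outside a hyperplane.

No estimator improves the order of the exponent in Theorem 1, even at a single point and for isotropic distributions.

**Proposition 1.** *Let $d\ge2$, let $x\in\mathbb R^d$ be a unit vector and let $t,\varepsilon\in(0,1/4]$. For every estimator $\widetilde D_n$ of $D(x)$, there is an isotropic density under which*
$$\mathbb P\big(|\widetilde D_n-D(x)|>\varepsilon\max(D(x),t)\big)\ge\tfrac14\exp(-22\,nt\varepsilon^2).$$

Thus $n(1-\alpha)\to\infty$ is the exact condition for relative consistency uniformly over all distributions. A given distribution may allow much more. To describe when, define for a unit vector $e$
$$\ell_{x,e}(y)=1-\langle e,S(x-y)\rangle\in[0,2],$$
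so that
$$D(x)=\min_{\|e\|=1}P\ell_{x,e},\qquad \widehat D_n(x)=\min_{\|e\|=1}P_n\ell_{x,e}. \tag{3}$$
When $D(x)<1$, the first minimum is attained at $e_x=S(F(x))$, and we put $\ell_x=\ell_{x,e_x}$.

**Theorem 2.** *Let the space $H$ and the distribution $P$ depend on $n$ in an arbitrary way. Let $t_n\in(0,1/2]$ and let $K_n$ be a nonempty Borel subset of $\{D\le t_n\}$. The following are equivalent as $n\to\infty$:*

*(i) $\sup_{x\in K_n}|\widehat D_n(x)-D(x)|/t_n\to0$ in probability.*

*(ii) $|\widehat D_n(x_n)-D(x_n)|/t_n\to0$ in probability for every deterministic sequence $x_n\in K_n$.*

*(iii) For every $\varepsilon>0$,*
$$\frac1{t_n}\sup_{x\in K_n}\mathbb E\big[\ell_x(X)\,\mathbb 1_{\{\ell_x(X)>\varepsilon nt_n\}}\big]\to0 .$$

One may take for $K_n$ the contour of level $1-t_n$, or this contour together with its exterior. Condition (iii) is automatic if $nt_n\to\infty$. It concerns one point at a time and involves no measure of the size of $K_n$.

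The last result concerns the position of the quantiles themselves.

**Theorem 3.** *Assume that $\mathbb E\|X\|^4<\infty$ and that $X$ is not carried by a line. Let $\mu$ and $\Sigma$ be its mean and covariance operator, and put*
$$\tau=\operatorname{tr}\Sigma-\lambda_{\max}(\Sigma)>0,\qquad \kappa=\mathbb E\|X-\mu\|^4/\tau^2 .$$
*Then, for every $n\ge1$,*
$$\mathbb E\sup_{\|u\|<1}\frac{\|\widehat q_n(u)-q(u)\|}{\sqrt{\kappa\tau}+\|q(u)-\mu\|}\le\frac{C\kappa}{\sqrt n}.$$

There is no relation here between $n$ and $\|u\|$, and no bias term.

## 3 Examples and illustrations

### 3.1 About the Lindeberg condition

We use two elementary inequalities, here and in the proofs:
$$\|S(v)-S(v')\|\le\frac{2\|v-v'\|}{\|v\|}\quad(v\neq0),\qquad 1-\cos\omega\ge\tfrac12\sin^2\omega. \tag{4}$$

*Finite variance.* Let $P$ be a fixed centered distribution with finite variance, not carried by a line. For $M$ large, $\mathbb E[\operatorname{dist}(X,\Lambda)^2\mathbb 1_{\{\|X\|\le M\}}]\ge\tau/2$ for every line $\Lambda$, by (12) below. Taking $\Lambda=x+\mathbb Re_x$ and using (4), we get $D(x)\ge\tau/(4(M+\|x\|)^2)$.

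The first inequality in (4) gives $\|e_x-S(x)\|\le4\mathbb E\|X\|/\|x\|$, and then $\ell_x(y)\le C(\|y\|+\mathbb E\|X\|)^2/\|x\|^2$. Since also $\ell_x\le2$, the ratio $\ell_x(y)/D(x)$ is bounded by a multiple of $1+\|y\|^2$, uniformly in $x$. Hence (iii) holds for *every* sequence $t_n$.

*Isotropic distributions.* Let $X$ have an isotropic density on $\mathbb R^d$, where both may depend on $n$. Let $K_n=\{D=t_n\}$, a sphere of radius $r_n$, and let $W=\min(1,\|X\|^2/r_n^2)$. On $K_n$ we have $e_x=S(x)$, and (4) gives $\ell_x(X)\le2W$. It also gives $\ell_x(X)\ge W/32$ on the event $\langle S(X),e_x\rangle^2\le3/4$. This event is independent of $W$ and has probability at least $1/3$. Thus (iii) is equivalent to
$$\mathbb E\big[W\mathbb 1_{\{W>\varepsilon n\mathbb EW\}}\big]=o(\mathbb EW)\quad\text{for all }\varepsilon>0 .$$

Consider the critical tail $\mathbb P(\|X\|>s)=s^{-2}$, $s\ge1$, with $t_n\to0$. Then $\mathbb EW=(1+2\log r_n)/r_n^2$, and $\mathbb E[W\mathbb 1_{\{W>b\}}]=(1+\log(1/b))/r_n^2$ for $r_n^{-2}\le b<1$. Consistency therefore holds if and only if $t_n\ge n^{-1-o(1)}$. One can go beyond the level $1-1/n$ by any subpolynomial factor, but by no power of $n$.

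### 3.2 Estimating an extreme contour

Suppose that $P$ has no atom and that $|\widehat D_n-D|\le\varepsilon t$ on $\{D\le t\}$, as provided by Theorem 2. Then (2) holds at $\beta=1-t$. The first inclusion is immediate. For the second, let $D(x)\ge t$ and let $e$ attain the second minimum in (3). For each $y$, the function $s\mapsto\ell_{x+se,e}(y)$ is nonincreasing with limit 0. Since $D$ is continuous, some $s\ge0$ satisfies $D(x+se)=t$. Then $\widehat D_n(x)\ge\widehat D_n(x+se)\ge(1-\varepsilon)t$.

For a Gaussian vector, $\mathbb E\|X-\mu\|^4=(\operatorname{tr}\Sigma)^2+2\operatorname{tr}\Sigma^2$. Hence $\kappa\le8$ whenever $\lambda_{\max}(\Sigma)\le\operatorname{tr}\Sigma/2$, in finite or infinite dimension. In the example $\Sigma=\operatorname{diag}(2,1)$ of Girard and Stupfler, $\kappa=19$. Theorem 3 shows that the plain sample quantile, which uses no asymptotic formula, attains the parametric rate at all levels at once.

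## 4 Proofs

Probability spaces are complete, so that suprema of jointly Borel functions over Borel sets are measurable. In Theorem 3, the expectation may be read as an outer expectation. Open and closed balls are denoted by $\mathcal B$ and $\overline{\mathcal B}$, and $\zeta_i,\zeta_{ik}$ are independent random signs, independent of the sample.

We use four known results. For (T1), (T3) and (T4), see Boucheron *et al.* (2013), Lemma 11.4 and Theorems 6.10 and 12.5.

* **(T1)** Symmetrization: $\mathbb E\sup_f|(P_n-P)f|\le\frac2n\mathbb E\sup_f|\sum_i\zeta_if(X_i)|$.
* **(T2)** Contraction (Maurer, 2016): if the $h_i:\mathbb R^m\to\mathbb R$ are $L$-Lipschitz and $z=(z_1,\dots,z_n)$ ranges over a subset of $(\mathbb R^m)^n$, then $\mathbb E\sup_z\sum_i\zeta_ih_i(z_i)\le\sqrt2L\,\mathbb E\sup_z\sum_{i,k}\zeta_{ik}z_{ik}$.
* **(T3)** If $Y$ is a convex $L$-Lipschitz function of $(\zeta_i)$, then $\mathbb P(Y>\mathbb EY+s)\le e^{-s^2/(8L^2)}$.
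* **(T4)** Talagrand–Bousquet: let $Z=\sup_f|(P_n-P)f|$ over a countable class with $0\le f\le2$ and $Pf^2\le v$. Then $Z\le2\mathbb EZ+C(\sqrt{vs/n}+s/n)$ with probability at least $1-e^{-s}$.

Call a family of vectors $(\varphi_i(\gamma))_{i\le n}$, indexed by a parameter $\gamma$, *tame* if
$$\mathbb E\sup_\gamma\Big|\sum_i\zeta_ia_i\varphi_i(\gamma)\Big|\le C\Big(\sum_ia_i^2\Big)^{1/2}\quad\text{for all }a\in\mathbb R^n .$$
Tame families are bounded. The following families are tame.

* **(R1)** $\langle v(\gamma),v_i\rangle$, where $\|v(\gamma)\|,\|v_i\|\le C$. This covers bounded quantities that depend only on $i$ or only on $\gamma$.
* **(R2)** $f_\gamma(s_i)$, where the $s_i$ are fixed points of an interval on which the supremum norm and total variation of $f_\gamma$ are at most $C$.
* **(R3)** A fixed bounded Lipschitz function of a fixed number of tame families. In particular, sums and products of tame families are tame.

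Rule (R1) follows from the Cauchy–Schwarz inequality, and (R2) from Abel summation and Doob's inequality. For (R3), extend the function $\Phi$ to $\mathbb R^m$ with the same Lipschitz constant, and apply (T2) to $h_i(z)=a_i\Phi(z/a_i)$, omitting zero weights. Absolute values are restored by the bound $\mathbb E\sup|T_\gamma|\le\mathbb E|T_{\gamma_0}|+2\mathbb E\sup T_\gamma$, valid for symmetric processes. The rules are applied a bounded number of times, so the constants remain universal.

Lemma 1 is a weighted form of dimension-free uniform convergence. The nets in its proof are the density nets of Chan *et al.* (2006).

**Lemma 1.** *Let $y_i,v_i\in H$ with $\|v_i\|\le1$. The families $\langle e,S(x-y_i)\rangle$ and $\langle v_i,S(x-y_i)\rangle$, indexed by $x\in H$ and $\|e\|\le1$, are tame.*

**Proof of Lemma 1.** It is enough to treat $\langle e+v_i,S(x-y_i)\rangle$. Put $S_\rho(v)=v/\max(\|v\|,\rho)$.

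*Step 1: one center.* For fixed $z$, we claim that $\langle e+v_i,S_\rho(x-y_i)\rangle$, indexed by $(x,e,\rho)$ with $\rho>0$ and $\|x-z\|\le10\rho$, is tame. Take $z=0$ and put
$$\tilde x=\frac x\rho,\qquad \lambda_i=\frac{\rho}{\max(\|y_i\|,\rho)},\qquad \lambda_i'=\frac{\|y_i\|}{\max(\|y_i\|,\rho)} .$$
Then
$$S_\rho(x-y_i)=\frac{\lambda_i\tilde x-\lambda_i'S(y_i)}{\max\big(\lambda_i^2,\ \lambda_i^2\|\tilde x\|^2-2\lambda_i\lambda_i'\langle\tilde x,S(y_i)\rangle+\lambda_i'^2\big)^{1/2}} .$$
The denominator is at least $1/11$, because $\|y_i\|\le\|x-y_i\|+10\rho$. The families $\lambda_i$ and $\lambda'_i$ are monotone in $\|y_i\|$, so (R2) applies to them. All the scalar products involved fall under (R1). Rule (R3) proves the claim.

*Step 2: nets.* We may assume that all $a_i\ne0$ and that $\pi=\sum_ia_i^2\delta_{y_i}$ is a probability measure. We may also restrict to $x\notin\{y_1,\dots,y_n\}$, since $S(v)=\lim_{h\to0}(S(v+h)+S(v-h))/2$ for all $v$. For $k\ge0$ let
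$$r_k(x)=\min\{r\ge0:\pi(\overline{\mathcal B}(x,r))\ge2^{-k}\},$$
and let $\rho_k(x)$ be the largest integer power of 2 not exceeding $r_k(x)$.

Go through the $y_i$ in increasing order of $r_k(y_i)$, and keep $y_i$ if $\overline{\mathcal B}(y_i,r_k(y_i))$ is disjoint from the balls already kept. At most $2^k$ points are kept, and every $y_i$ is within $2r_k(y_i)$ of one of them. Every $x$ is within $r_k(x)$ of some $y_i$, which then satisfies $r_k(y_i)\le2r_k(x)$. Hence there is a kept point $z_k(x)$ with
$$\|x-z_k(x)\|\le5r_k(x)\le10\rho_k(x).$$

*Step 3: chaining.* Let $T_k(x,e)=\sum_i\zeta_ia_i\langle e+v_i,S_{\rho_k(x)}(x-y_i)\rangle$. Once $2^{-k}\le\min_i a_i^2$, this is the sum to be bounded. Step 1 gives $\mathbb E\sup|T_0|\le C$.

The increment $T_k-T_{k-1}$ involves only points $y_i\in\mathcal B(x,\rho_{k-1}(x))$, a ball of $\pi$-mass at most $2^{1-k}$. It is therefore a $C2^{-k/2}$-Lipschitz linear function of $(\zeta_i)$. The same points lie in $\mathcal B(z_{k-1}(x),11\rho_{k-1}(x))$. Let $M_k(x)$ be the mass of this second ball, and let $j_k(x)$ be the largest $j\in\{0,\dots,k\}$ with $M_k(x)\le2^{-j}$.

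Partition the $x$'s into at most $(k+1)4^k$ cells $\Gamma$ according to the value of $(z_{k-1},z_k,j_k)$, and put $Y_\Gamma=\sup_{x\in\Gamma,e}|T_k-T_{k-1}|$. Within a cell, the second balls are concentric, so their union has mass at most $2^{-j_k}$. Step 1, applied to the points of this union with the centers $z_{k-1}$ and $z_k$, gives $\mathbb EY_\Gamma\le C2^{-j_k/2}$. By (T3) and a union bound, $Y_k^*=\max_\Gamma(Y_\Gamma-\mathbb EY_\Gamma)_+$ satisfies $\mathbb EY^*_k\le C\sqrt k\,2^{-k/2}$.

Fix $x$, and let $k_1<k_2<\cdots$ be the indices at which $\rho_k(x)<\rho_{k-1}(x)$. The other increments vanish. The radii $\varrho_l=\rho_{k_l-1}(x)$ satisfy $\varrho_{l+1}\le\varrho_l/2$. Hence, for $l\ge6$,
$$M_{k_l}(x)\le\pi(\mathcal B(x,21\varrho_l))\le\pi(\mathcal B(x,\varrho_{l-5}))\le2^{1-k_{l-5}}\le2^{6-l}.$$
Thus $2^{-j_{k_l}(x)}\le\max(2M_{k_l}(x),2^{-k_l})\le2^{7-l}$ for all $l\geq 1$. It follows that
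$$\sum_{k\ge1}|T_k-T_{k-1}|\le C\sum_{l\ge1}2^{-l/2}+\sum_{k\ge1}Y_k^* .$$
The right-hand side does not depend on $(x,e)$, and its expectation is at most $C$. ■

For unit vectors $\theta,v$, for $\sigma\in[0,1/2]$ and $\|f\|\le1$, the vector $B=\theta-S(\theta+\sigma v)$ satisfies
$$\langle f,B\rangle=\sigma\,\Phi_1\big(\langle f,\theta\rangle,\langle f,v\rangle,\langle v,\theta\rangle,\sigma\big),\qquad\|B\|^2=\sigma^2\,\Phi_2\big(\langle v,\theta\rangle,\sigma\big), \tag{5}$$
where $\Phi_1$ and $\Phi_2$ are fixed smooth functions on $[-1,1]^3\times[0,1/2]$ and $[-1,1]\times[0,1/2]$. Indeed, $\|\theta+\sigma v\|^2=1+2\sigma\langle v,\theta\rangle+\sigma^2\ge1/4$, and the two left-hand sides vanish at $\sigma=0$ to first and second order respectively.

**Lemma 2.** *Let $y_i\ne\bar y_i$ and $w_i\in(0,1/2]$. Let $x$ range over the points such that $\|y_i-\bar y_i\|\le w_i\|x-y_i\|$ for all $i$, and let $\|f\|\le1$. With $B_i=S(x-y_i)-S(x-\bar y_i)$, the families $\langle f,B_i\rangle/w_i$ and $\|B_i\|^2/w_i^2$, indexed by $(x,f)$, are tame.*

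**Proof of Lemma 2.** Put $d_i=\|y_i-\bar y_i\|/w_i$ and $\eta_i=d_i/\|x-y_i\|\in(0,1]$. In $H\oplus\mathbb R$, the last coordinate of $S((x,0)-(y_i,-d_i))$ is $\eta_i/\sqrt{1+\eta_i^2}$. By Lemma 1 and (R3), $\eta_i$ is tame. Now apply (5) with $\theta=S(x-y_i)$, $v=S(y_i-\bar y_i)$ and $\sigma=w_i\eta_i$. All the arguments of $\Phi_1$ and $\Phi_2$ are tame by Lemma 1 and the rules, and (R3) concludes. ■

Lemma 3 is the geometric step. From now on, $g=(x,e)$ denotes a pair with $\|e\|=1$, and $\psi_g(y)=\|S(x-y)-e\|$. Note that $\psi_g^2\le2\ell_g$, with equality for $y\ne x$. For $p\in(0,1)$, define the 1-Lipschitz function
$$r_p(x)=\min\{r\ge0:P(\overline{\mathcal B}(x,r))\ge p\}.$$

**Lemma 3.** *Let $\mathcal G$ be a nonempty set of pairs such that $P(\psi_g\ge1/4)<p$ for all $g\in\mathcal G$ and $\inf_{\mathcal G}r_p(x)>0$. There are $g_1=(x_1,e_1)$ and $g_2=(x_2,e_2)$ in $\mathcal G$, and an open set $O$ with $P(O)\le12p$, such that*
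$$0<\min_{j=1,2}\|y-x_j\|\le129\,\|y-x\|\quad\text{for all }y\notin O\text{ and }(x,e)\in\mathcal G .$$

**Proof of Lemma 3.** Every triangle, possibly flat, has an angle of at least $\pi/3$. Hence there cannot exist distinct points $z_1,z_2,z_3$ and vectors $f_1,f_2,f_3$ with
$$\|S(z_i-z_j)-f_i\|<1/2\quad\text{for all }i\ne j. \tag{6}$$

Write $r=r_p$. Choose $g_1$ with $r(x_1)\le2\inf_{\mathcal G}r$, and let $\mathcal G'=\{g\in\mathcal G:\|x-x_1\|>16r(x)\}$. Choose $g_2\in\mathcal G'$ with $r(x_2)\le2\inf_{\mathcal G'}r$, or $g_2=g_1$ if $\mathcal G'$ is empty. We claim that
$$\min_{j=1,2}\|x-x_j\|\le16\,r(x)\quad\text{for all }(x,e)\in\mathcal G. \tag{7}$$
If $g_3$ violates (7), then $\|x_i-x_j\|>8r(x_j)$ for all distinct $i,j\in\{1,2,3\}$. The ball $\overline{\mathcal B}(x_j,r(x_j))$ has mass at least $p$, so it contains a point $y$ with $\psi_{g_i}(y)<1/4$. By (4), $\|S(x_i-x_j)-S(x_i-y)\|<1/4$. This produces the configuration (6), a contradiction.

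Let $O$ be the union of the balls $\mathcal B(x,r(x)/8)$ over $\mathcal G$. For $y\notin O$, the required inequalities follow from (7).

It remains to bound $P(O)$, which we may assume positive. Countably many of the balls cover $O$, so there is a Borel map $y\mapsto g(y)$ selecting a pair whose ball contains $y$. Let $Y_1,Y_2,Y_3$ be independent with law $P(\cdot\mid O)$. For $i\neq j$ and $(x,e)=g(Y_i)$, the event
$$\|Y_j-x\|<r(x)\quad\text{or}\quad\psi_{x,e}(Y_j)\ge1/4$$
has probability at most $2p/P(O)$. Outside it, $\|Y_j-x\|>8\|Y_i-x\|$. Then $Y_i\ne Y_j$, and (4) gives $\|S(Y_i-Y_j)-e\|<1/2$. Since (6) is impossible, one of these six events always occurs. Hence $1\le12p/P(O)$. ■

The next lemma moves the observations onto two lines, where the problem becomes univariate. Put $b_0=10^{-6}$.

**Lemma 4.** *Let $t>0$, $b\in(0,b_0]$ and $p\in(0,1)$. Let $\mathcal G$ be a nonempty Borel set of pairs with $\inf_{\mathcal G}r_p(x)>0$, on which $P\ell_g\le t$ and $P(\ell_g>b)<p$. There is a Borel set $N$ with $P(N)\le18p$ such that*
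$$\mathbb E\sup_{g\in\mathcal G}\big|(P_n-P)(\ell_g\mathbb 1_{N^c})\big|\le C\sqrt{bt/n}.$$

**Proof of Lemma 4.** Lemma 3 applies, since $\psi_g\ge1/4$ implies $\ell_g>b$. The set $N_0=O\cup\{\ell_{g_1}>b\}\cup\{\ell_{g_2}>b\}$ has mass at most $14p$. Split its complement into $V_1$ and $V_2$ according to which of $x_1,x_2$ is nearer, with ties assigned to $V_1$.

Fix $j$ and, for $y\in V_j$, put
$$s(y)=\|y-x_j\|,\qquad\bar y=x_j-s(y)e_j,\qquad w(y)=129\,\psi_{g_j}(y).$$
With $h=259\sqrt{2b}<1/2$, we have $w\le h$ on $V_j$, and $P(w^2\mathbb 1_{V_j})\le Ct$. For every $g\in\mathcal G$, Lemma 3 gives
$$\|y-\bar y\|=s(y)\,\psi_{g_j}(y)\le w(y)\|x-y\|. \tag{8}$$
Define $A_g(s)=S(x-x_j+se_j)-e$ for $s\in\mathbb R$, and $B_g(y)=S(x-y)-S(x-\bar y)$. On $V_j$,
$$2\ell_g(y)=\|A_g(s(y))\|^2+2\langle A_g(s(y)),B_g(y)\rangle+\|B_g(y)\|^2 . \tag{9}$$
By (4) and (8), $\|A_g(s(y))\|\le\psi_g(y)+2w(y)$. If $\nu$ is the image of $P|_{V_j}$ under $s$, it follows that
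$$\int\|A_g\|^2d\nu\le Ct,\qquad\nu(\|A_g\|>h)<p . \tag{10}$$

For $0<\lambda<1$, the set $\{v:\|S(v)-e\|\le\lambda\}$ is a convex cone with its apex removed. Hence $\{s:\|A_g(s)\|>\lambda\}$ is the complement of an interval, that is, a disjoint union of at most two half-lines.

Remove from $\mathbb R$ all half-lines of $\nu$-mass less than $p$. This removes mass at most $2p$ and leaves an interval $I$. By (10), $\|A_g\|\le h$ on $I$ for all $g$. Let $V_j'=\{y\in V_j:s(y)\in I\}$ and $N=(V'_1\cup V'_2)^c$. Then $P(N)\le18p$. By (T1), it suffices to bound by $C\sqrt{nbt}$ the expected supremum of the signed sum of each term of (9) over the $X_i\in V_j'$.

*First term.* Put $m_0=t/b$ and
$$U=\sup_{J}\frac{\big|\sum_i\zeta_i\mathbb 1_{\{X_i\in V_j',\ s(X_i)\in J\}}\big|}{m_0+\nu(J)},$$
where $J$ ranges over half-lines. Those of a given orientation with $\nu(J)\le2^lm_0$ are nested. By Doob's inequality, the supremum of the numerator over them has expectation at most $2\sqrt{n2^lm_0}$. Summing over the dyadic ranges of $\nu(J)$ gives $\mathbb EU\le C\sqrt{n/m_0}$.

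On $I$, we have $\|A_g\|^2=\int_0^{h^2}\mathbb 1_{\{\|A_g\|^2>\lambda\}}d\lambda$. The signed sum is therefore bounded, for all $g$, by
$$U\Big(2m_0h^2+\int\|A_g\|^2d\nu\Big)\le CtU,$$
whose expectation is at most $C\sqrt{nbt}$.

*Second and third terms.* Condition on the sample, and discard the indices with $w(X_i)=0$, for which $B_g(X_i)=0$. The curve $A_g$ lies in the span of $x-x_j$, $e_j$ and $e$. Let $(f_k)_{k\le3}$ be an orthonormal basis of this span, completed by zeros if necessary.

As $s$ runs through $I$, the vector $S(x-x_j+se_j)$ is constant or moves monotonically along a half circle. It stays within $h$ of $e$, so the length of its path is at most $\pi h$. By (R2), $\langle A_g(s(X_i)),f_k\rangle/h$ is tame. By (8), Lemma 2 and (R3), so are
$$\frac{\langle A_g(s(X_i)),B_g(X_i)\rangle}{h\,w(X_i)}\qquad\text{and}\qquad\frac{\|B_g(X_i)\|^2}{w(X_i)^2}.$$
Since $w\le h$, both terms contribute at most
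$$Ch\,\mathbb E\Big(\sum_iw(X_i)^2\mathbb 1_{V_j}(X_i)\Big)^{1/2}\le C\sqrt{nbt}.\qquad ■$$

**Lemma 5.** *Let $t>0$, let $\mathcal G$ be a nonempty Borel set of pairs on which $P\ell_g\le t$, and let $Z=\sup_{\mathcal G}|(P_n-P)\ell_g|$.*

*(a) $\mathbb EZ\le C\sqrt{t/n}$.*

*(b) If $b\ge2t$, $a>0$ and $m=\sup_{\mathcal G}P(\ell_g\mathbb 1_{\{\ell_g>b\}})$, then*
$$\mathbb E\min(Z,a)\le C\big(\sqrt{bt/n}+m+anm/b\big).$$

**Proof of Lemma 5.** If $b\le b_0$ and $P(\ell_g>b)<p$, then $P(\{x\})<p$, so that $r_p(x)>0$. By monotone convergence along the subclasses $\{r_p\ge1/k\}$, we may assume that $\inf_{\mathcal G}r_p>0$ when applying Lemma 4.

(a) By (T1) and Lemma 1 with weights $\mathbb 1_N(X_i)$, every Borel set $N$ satisfies
$$\mathbb E\sup_g|(P_n-P)(\ell_g\mathbb 1_N)|\le C\sqrt{P(N)/n}.$$
If $t\ge b_0/2$, take $N=H$. Otherwise, combine this bound with Lemma 4 for $b=b_0$ and $p=2t/b_0$.

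(b) If $b\ge b_0$, use (a). Otherwise, note that $m/b\le1/2$, and apply Lemma 4 with any $p\in(m/b,1)$. We have $P(\ell_g\mathbb 1_N)\le18bp+m$, and the sample meets $N$ with probability at most $18np$. Hence
$$\mathbb E\min(Z,a)\le C\sqrt{bt/n}+18bp+m+18anp.$$
Let $p\downarrow m/b$. ■

**Proof of Theorem 1.** Let $Z(t)=\sup\{|(P_n-P)\ell_g|:P\ell_g\le t\}$. Choose a countable dense subset of this class of pairs that is also dense among the pairs $(x,e)$ of the class for each fixed atom $x$ of $P$. Almost surely, only atoms are repeated in the sample. Restricting to this subset therefore changes $Z(t)$ by at most $1/n$. Since $P\ell_g^2\le2t$, Lemma 5(a) and (T4) give, for $s\ge1$,
$$\mathbb P\Big(Z(t)>C\big(\sqrt{ts/n}+s/n\big)\Big)\le e^{-s}.$$
Apply this to $(2^lt,s+l)$ for all integers $l\ge0$. With probability at least $1-2e^{-s}$, every pair $g$ satisfies
$$|(P_n-P)\ell_g|\le C\Big(\sqrt{\frac s{nt}}+\frac s{nt}\Big)\max(P\ell_g,t).$$
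Take $s=c\,nt\varepsilon^2$. If $s<1$, the theorem is trivial. Otherwise, for $c$ small enough, the last bound gives
$$P\ell_g-\varepsilon\max(P\ell_g,t)\le P_n\ell_g\le P\ell_g+\varepsilon\max(P\ell_g,t).$$
Both outer expressions are nondecreasing in $P\ell_g$. Minimizing over $e$ and using (3) finishes the proof. ■

**Proof of Corollary 1.** Apply Theorem 1 with $t=1-\alpha$, and let $t'=1-\beta\ge t$. Outside the exceptional event, $D(x)\ge t'$ implies $\widehat D_n(x)\ge(1-\varepsilon)t'$, while $D(x)<t'$ implies $\widehat D_n(x)<(1+\varepsilon)t'$. ■

**Proof of Proposition 1.** Mix the uniform distributions on $\mathcal B(0,\eta)$ and $\mathcal B(0,1/\eta)$ with weights $1-p$ and $p$. As $\eta\to0$, $D(x)\to p$. Take $p_0=t$ and $p_1=(1+4\varepsilon)t$. Since $(1-\varepsilon)p_1>(1+\varepsilon)p_0$, for small $\eta$ no value of $\widetilde D_n$ has the required accuracy under both mixtures.

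Their Kullback–Leibler divergence is at most that of the two Bernoulli mixing laws. This is at most $(p_1-p_0)^2/(p_0(1-p_0))\le22t\varepsilon^2$. Any test between two laws with divergence $K$ has maximal error probability at least $e^{-K}/4$ (Tsybakov, 2009, Theorem 2.2). Apply this to the $n$-fold products. ■

**Proof of Theorem 2.** Write $t=t_n$. Clearly (i) implies (ii).

Assume (ii), and let $x_n\in K_n$. Put $W_i=\ell_{x_n}(X_i)/(nt)$ and $T=\sum_i(W_i-\mathbb EW_i)$. By (3), $T\ge(\widehat D_n(x_n)-D(x_n))/t\ge-1$. The negative part of $T$ thus tends to 0 in mean. As $\mathbb ET=0$, we get $\mathbb E|T|\to0$.

The Marcinkiewicz–Zygmund inequality gives $\mathbb E\max_i|W_i-\mathbb EW_i|\le C\mathbb E|T|$. Since $\mathbb EW_i\le1/n$, it follows that $\mathbb P(\max_iW_i>\varepsilon)\to0$. Finally, $\sum_iW_i\le|T|+1$, so
$$\mathbb E\sum_iW_i\mathbb 1_{\{W_i>\varepsilon\}}\le\mathbb E|T|+\mathbb P(\max_iW_i>\varepsilon)\to0 .$$
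The sequence $x_n$ being arbitrary, this is (iii).

Assume (iii). Let $\mathcal G=\{(x,e):x\in K_n,\ P\ell_{x,e}\le3t\}$, and let $Z$ be as in Lemma 5. We have $P\ell_{x,e}=D(x)+(1-D(x))\|e-e_x\|^2/2$. On $\mathcal G$, therefore, $\|e-e_x\|^2\le12t$ and $\ell_{x,e}\le2\ell_x+12t$.

Take $b=\varepsilon nt$ with $n\ge24/\varepsilon$. Then $\ell_{x,e}\le4\ell_x$ wherever $\ell_{x,e}>b$, so (iii) gives $m=o(t)$ in Lemma 5(b). With $a=t$, we obtain $\limsup\mathbb E\min(Z/t,1)\le C\sqrt\varepsilon$. Hence $Z/t\to0$ in probability.

Suppose that $Z<t$, and let $x\in K_n$. Then $\widehat D_n(x)\le P_n\ell_x\le D(x)+Z<2t$. Move $e$ along the shorter great circle arc from $e_x$ to $e^*=S(\widehat F_n(x))$. The quantity $P_n\ell_{x,e}$ is nonincreasing along the arc, so it stays below $2t$. The continuous function $P\ell_{x,e}$ therefore cannot reach $3t$. Thus $(x,e^*)\in\mathcal G$, and $\widehat D_n(x)=P_n\ell_{x,e^*}\ge D(x)-Z$. This proves (i). ■

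Lemma 6 is the stochastic ingredient of Theorem 3.

**Lemma 6.** *Let $\delta_n=\widehat F_n-F$, and put*
$$Z_0=\sup_x\|\delta_n(x)\|,\qquad Z_1=\sup_x\|x\|\,\|\delta_n(x)\|,\qquad Z_2=\sup_x\|x\|\,|\langle x,\delta_n(x)\rangle| .$$
*Then $\mathbb EZ_k\le C(\mathbb E\|X\|^{2k}/n)^{1/2}$ for $k=0,1,2$.*

**Proof of Lemma 6.** For $k=0$, use (T1) and Lemma 1. For $x\neq0$ and $y_i\ne0$, put $\theta=S(x)$ and $\sigma_i=\|y_i\|/\|x\|$. We claim that the families
$$\frac{\langle f,\theta-S(x-y_i)\rangle}{\sigma_i}\qquad\text{and}\qquad\frac{1-\langle\theta,S(x-y_i)\rangle}{\sigma_i^2},$$
indexed by $x$ and $\|f\|\le1$, are tame.

By (R2), the families $\mathbb 1_{\{\sigma_i\le1/2\}}$, $\min(\sigma_i,1/2)$ and $\sigma_i^{-k}\mathbb 1_{\{\sigma_i>1/2\}}$, $k=1,2$, are tame. For the part where $\sigma_i>1/2$, use Lemma 1 and (R3). Where $\sigma_i\le1/2$, the two quantities are $\Phi_1$ and $\Phi_2/2$ in (5), with $v=-S(y_i)$, and (R1) and (R3) apply. This proves the claim.

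Since $P_n-P$ annihilates constants, (T1) and the claim, with weights $\|X_i\|$ and $\|X_i\|^2$, give the result. Observations equal to 0 contribute nothing. ■

**Proof of Theorem 3.** By equivariance, assume that $\mu=0$ and $\tau=1$. Then $\mathbb E\|X\|^4=\kappa\ge1$. Put $M=2\sqrt\kappa$.

Fix $u$ such that $\widehat q_n(u)\ne q(u)$. Let $\Lambda$ be the line through these two points, and let $d_0=\operatorname{dist}(0,\Lambda)$. Take distinct $z,z'$, in this order, on the open segment from $q(u)$ to $\widehat q_n(u)$. Put
$$\Delta=z'-z,\qquad G=\|\Delta\|\sqrt{1+d_0^2},\qquad\rho=M+\|z\|,\qquad\rho'=M+\|z'\| .$$
The maps $F-u$ and $\widehat F_n-u$ are subgradients of the convex function (1) and of its sample version. Hence $\langle F(z),\Delta\rangle\ge\langle u,\Delta\rangle\ge\langle\widehat F_n(z'),\Delta\rangle$, and so
$$\langle F(z')-F(z),\Delta\rangle\le|\langle\delta_n(z'),\Delta\rangle| . \tag{11}$$

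We first bound the left-hand side from below. We have $\mathbb E\operatorname{dist}(X,\Lambda)^2\ge\tau+d_0^2$ and $\operatorname{dist}(X,\Lambda)\le\|X\|+d_0$. Therefore
$$\mathbb E\big[\operatorname{dist}(X,\Lambda)^2\mathbb 1_{\{\|X\|\le M\}}\big]\ge\tau+d_0^2-2\,\mathbb E\big[(\|X\|^2+d_0^2)\mathbb 1_{\{\|X\|>M\}}\big]. \tag{12}$$
By Markov's inequality and the choice of $M$, this is at least $(1+d_0^2)/2$.

For $y\notin\{z,z'\}$, let $a=\|z-y\|$, $a'=\|z'-y\|$, and let $\omega$ be the angle at $y$ of the triangle $yzz'$. Then $aa'\sin\omega=\|\Delta\|\operatorname{dist}(y,\Lambda)$, and by (4),
$$\langle S(z'-y)-S(z-y),\Delta\rangle=(a+a')(1-\cos\omega)\ge\frac{\|\Delta\|^2\operatorname{dist}(y,\Lambda)^2}{2aa'^2}.$$
The left-hand side is also nonnegative for $y\in\{z,z'\}$. Integrating and using (12) gives
$$\langle F(z')-F(z),\Delta\rangle\ge\frac{G^2}{4\rho\rho'^2}. \tag{13}$$

We next bound the right-hand side of (11). If $z'\neq0$, the component of $\Delta$ orthogonal to $z'$ has norm $d_0\|\Delta\|/\|z'\|$. Thus, in all cases, $\|z'\|^2|\langle\delta_n(z'),\Delta\rangle|\le Z_2\|\Delta\|+Z_1d_0\|\Delta\|$, and
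$$\rho'^2\,|\langle\delta_n(z'),\Delta\rangle|\le2(M^2Z_0+Z_1+Z_2)\,G . \tag{14}$$

Together, (11), (13) and (14) give $\|\Delta\|\le G\le8(M^2Z_0+Z_1+Z_2)\rho$. Letting $z\to q(u)$ and $z'\to\widehat q_n(u)$, we obtain
$$\sup_{\|u\|<1}\frac{\|\widehat q_n(u)-q(u)\|}{2\sqrt\kappa+\|q(u)\|}\le8(4\kappa Z_0+Z_1+Z_2).$$
By Lemma 6, the right-hand side has expectation at most $C\kappa/\sqrt n$. ■
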